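# Reduce, Reweight and Boost: Polynomial-Time Recovery of Jointly Sparse Sets with an Arbitrary Measurement Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mishali and Eldar showed that recovering an arbitrary set of jointly $K$-sparse vectors reduces to recovering one sparse vector, provided that the measurement matrix has Kruskal-rank at least $2K$. The reduced problem is combinatorial, and the known efficient solvers need further properties of the matrix, such as incoherence or restricted isometry. We prove that the whole recovery can be carried out in polynomial time under a Kruskal-rank condition alone. The matrix, the non-zero locations and the waveforms are arbitrary. We require that each non-zero row carries a slightly random gain and that the Kruskal-rank is at least $Kn^{o(1)}$, where $n$ is the number of columns. No condition is placed on the rank of the data. The proof rests on a new algorithm for a single vector. For every real matrix, it finds a representation within a factor $n^{o(1)}$ of the true sparsity, also in the presence of noise. Without the perturbation, the same factor is unattainable under a standard complexity assumption.

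## I. Introduction

Compressed sensing aims at reconstructing a sparse vector from few linear measurements [2], [3]. In the single measurement vector (SMV) model, uniqueness is governed by the Kruskal-rank $\sigma(\mathbf A)$ of the measurement matrix. This is the largest number $q$ such that any $q$ columns are linearly independent. Finding the sparsest solution, on the other hand, is NP-hard in general [4]. The same gap appears for multiple measurement vectors (MMV) with a common support [5].

Mishali and Eldar [1] introduced the infinite measurement vectors (IMV) model and connected the three problems. They reduced IMV to MMV deterministically, and MMV to SMV by merging the measurements with random coefficients. When $\sigma(\mathbf A)\ge 2K$, the resulting SMV has a unique $K$-sparse solution, which has the correct support with probability one. Their theorems do not provide an efficient way to find this solution. They observed, however, that the success of practical solvers depends on the non-zero values as well as on their locations, and they based an empirical boosting strategy on this fact. That strategy was later studied for basis pursuit in [6].

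Subsequent polynomial-time guarantees use additional assumptions. When the data have full rank $K$, the MUSIC method needs only $\sigma(\mathbf A)\ge K+1$ [7], [8]. For data of rank $r<K$, its extension to general matrices searches over sets of $K-r$ columns [8]. Efficient rank-aware methods are analyzed under restricted isometry conditions or for Gaussian matrices [9]–[11]. The average-case analysis of [12] lets the non-zero values be random, but still needs well-conditioned submatrices. Natarajan's bound [4] applies to general matrices, with a loss in sparsity that depends on their conditioning, and the rescaling method of [13] treats a structured class of ill-conditioned designs. The closest result known to us is that of Chandrasekaran, Meka and Stavropoulos [14]. They allow an arbitrary matrix, assume a *random support*, and obtain a regression guarantee from a number of samples polynomial in $K$, $\log n$ and the inverse accuracy.

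Our first contribution is a polynomial-time counterpart of the reduction theorem of [1]. It holds for every matrix with $\sigma(\mathbf A)\ge Kn^{o(1)}$, every support, and data of any rank, including rank one. The only randomness required of the signal is a gain on each row, whose relative fluctuation may tend to zero with $n$. For an $m\times n$ matrix with $\sigma(\mathbf A)=m$, sparsity up to $mn^{-o(1)}$ is therefore tractable, however coherent the columns are.

Our second contribution is the SMV solver behind this result. It needs no assumption on the matrix, and returns an exact representation with $Kn^{o(1)}$ columns. The conditioning of the matrix affects only the run time, and does so logarithmically.

The solver combines several known ideas. Its weighted least-squares geometry is that of FOCUSS [18], and the weights are balanced by a regularized form of the scalings of Forster [19] and Tyler [20]. Multiplicative boosting of important elements follows Clarkson [21]. Randomized greedy selection appears in [22], and our selection rule is an instance of the exponential mechanism [23]. The analysis borrows from adaptive data analysis the principle that a process with a short description cannot overfit [24]. The new point is to tie these together, so that whenever the algorithm learns about the value of a coefficient, it also moves toward selecting the corresponding column.

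The paper is organized as follows. Section II presents the model and the recovery theorem. Section III reduces this theorem to a statement on one vector. The algorithm is described in Section IV, and the main probabilistic estimate is derived in Section V. Section VI completes the proof.

## II. Infinite-Measurement-Vectors Model with Random Gains

### A. Notation

Throughout, $\mathbf A$ is a real $m\times n$ matrix with $n\ge3$ and non-zero columns $\mathbf a_i$. Our assumptions are invariant to column scaling, so we take $\|\mathbf a_i\|=1$. The submatrix with columns in $U$ is $\mathbf A_U$, the support of $\mathbf x$ is $I(\mathbf x)$, and logarithms are natural. We write

$$
\Gamma(n)=\exp\!\big(C(\log n)^{2/3}(\log\log n)^{1/3}\big)=n^{o(1)}, \tag{1}
$$

where $C$ is a sufficiently large absolute constant.

Let $\alpha>0$ be the least singular value among all submatrices $\mathbf A_U$ with independent columns. *Polynomial time* means a number of real arithmetic operations, comparisons and random draws that is polynomial in $m$, $n$ and $\log(1/\alpha)$. For a matrix that is rational before normalization, $\log(1/\alpha)$ is polynomial in its bit length.

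The randomness we need is of the type used in smoothed analysis [16], [17].

**Definition 1.** A random vector $\mathbf x\in\mathbb R^n$ is *$\phi$-spread* on a fixed set $S$ if it vanishes outside $S$ and there are numbers $s_j>0$, $j\in S$, with the following property. For each $j\in S$ we have $|x_j|\le s_j$, and conditioned on the other entries, $x_j/s_j$ has a density bounded by $\phi$.

Necessarily $\phi\ge1/2$. The scales $s_j$ are arbitrary and unknown. For example, multiply the entries of any fixed vector by independent gains, uniform on $[1-\rho,1+\rho]$ with $\rho\le1$. The result is $(1/\rho)$-spread on its support.

### B. Recovery in IMV Models

Let $\mathbf x^0(\lambda)$, $\lambda\in\Lambda$, be an arbitrary set of vectors with joint support $S$, where $1\le|S|\le K$. The set $\Lambda$ may be finite, countable or uncountable. We assume that each row $x^0_j(\cdot)$, $j\in S$, has finite positive energy. The measurements are

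$$
\mathbf y(\lambda)=\mathbf A\mathbf x(\lambda),\qquad x_j(\lambda)=g_j\,x_j^0(\lambda),\qquad\lambda\in\Lambda, \tag{2}
$$

where the gains $g_j$ do not depend on $\lambda$. As in [1], the data enter through

$$
\mathbf Q=\int_\Lambda\mathbf y(\lambda)\mathbf y(\lambda)^T\,d\lambda .
$$

**Theorem 1.** *There is a randomized polynomial-time algorithm, with input $\mathbf A$ and $\mathbf Q$, that has the following property. Let $0<\delta<1$, let $\mathbf g$ be $\phi$-spread on $S$, and suppose that*

$$
\sigma(\mathbf A)\ \ge\ K\big(1+\phi\,\delta^{-2}\,\Gamma(n)\big). \tag{3}
$$

*Then the algorithm returns $S$ with probability at least $1-\delta$. On this event, the non-zero part of $\mathbf x(\lambda)$ equals $\mathbf A_S^\dagger\mathbf y(\lambda)$ for every $\lambda\in\Lambda$.*

The probability is over the gains and the draws of the algorithm, which need not know $K$, $\phi$ or $\delta$. With uniform gains and $\rho=\delta=1/\Gamma(n)$, condition (3) reads $\sigma(\mathbf A)\ge Kn^{o(1)}$, while both the perturbation and the failure probability tend to zero.

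The gains do not increase the rank of the data. They may be a property of the sources, or they may be applied deliberately by the sampler. In the latter case, Theorem 1 is a guarantee for each fixed jointly sparse set.

## III. Dimension Reduction

Theorem 1 is a consequence of the following result, in which the Kruskal-rank plays no role.

**Theorem 2.** *Let $\mathbf A$ be arbitrary, let $\mathbf x$ be $\phi$-spread on a set $S$ with $1\le |S|\le K$, and let $\mathbf y=\mathbf A\mathbf x+\mathbf e$, where $\mathbf e$ is a fixed vector with $\|\mathbf e\|\le\epsilon$. Given $\mathbf A,\mathbf y,\epsilon$, Algorithm 2 below runs in polynomial time and returns $\hat{\mathbf x}$ with $\|\mathbf y-\mathbf A\hat{\mathbf x}\|\le3\epsilon$. For every $0<\delta<1$, with probability at least $1-\delta$,*

$$
|I(\hat{\mathbf x})|\le K\phi\,\delta^{-2}\,\Gamma(n). \tag{4}
$$

Some assumption on the non-zero values is necessary in Theorem 2. For any fixed $\beta>0$, the sparsest solution of a linear system cannot be approximated in polynomial time within a factor $2^{(\log n)^{1-\beta}}$, unless NP has quasi-polynomial-time algorithms [15]. The factor (1) is below this threshold.

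*Proof of Theorem 1.* We use the reduction of [1] with Gaussian coefficients. Factor $\mathbf Q=\mathbf V\mathbf V^T$ and let $\mathbf y$ be the product of $\mathbf V$ with a standard Gaussian vector. Run Algorithm 2 with $\epsilon=0$ and return $I(\hat{\mathbf x})$.

Put $\mathbf Z=\int\mathbf x^0(\lambda)\mathbf x^0(\lambda)^Td\lambda$ and $\mathbf G=\operatorname{diag}(\mathbf g)$. Given $\mathbf g$, the vector $\mathbf y$ is centered Gaussian with covariance $\mathbf{AGZGA}^T$. It therefore has the law of $\mathbf{AGz}$, where $\mathbf z\sim N(0,\mathbf Z)$ is independent of $\mathbf g$. Almost surely $I(\mathbf z)=S$, and given $\mathbf z$, the vector $\mathbf x=\mathbf{Gz}$ is $\phi$-spread on $S$.

By Theorem 2 and (3), with probability at least $1-\delta$ the vector $\hat{\mathbf x}-\mathbf x$ lies in the null space of $\mathbf A$ and has at most $\sigma(\mathbf A)$ non-zero entries. Hence $\hat{\mathbf x}=\mathbf x$, whose support is $S$. The last claim holds because $\mathbf A_S$ has independent columns. ∎

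## IV. The Reweight-and-Boost Algorithm

### A. Paradigm

A greedy method selects columns that are strongly correlated with the residual. It may stall when the contributions of the true columns nearly cancel. Random coefficients make cancellation unlikely in any fixed geometry. Unfortunately, the geometry depends on the columns already selected, and these carry information about the coefficients.

We limit this information in two ways. First, the selection is randomized, so that it reveals little about $x_j$ unless the selected column is correlated with $\mathbf a_j$. Second, every column has a mass, which is boosted whenever such a correlation occurs. A column whose mass becomes large is selected outright. Thus $\mathbf a_j$ is selected before $x_j$ is known accurately enough to be cancelled.

To keep the total mass small, we reweight the geometry so that only a bounded amount of mass is correlated with any one direction.

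### B. Method

The algorithm maintains a set $U$ of independent columns and two vectors of non-negative weights $\boldsymbol\gamma,\boldsymbol\gamma'$. An index $i$ is *active* if $\mathbf a_i\notin\operatorname{span}(\mathbf A_U)$. Let $\mathbf P$ be the orthogonal projection onto $\operatorname{span}(\mathbf A_U)^\perp$, and define

$$
\mathbf H=\mathbf P\Big(\mathbf I+\sum_i(\gamma_i+\gamma_i')\mathbf P\mathbf a_i\mathbf a_i^T\mathbf P\Big)^{-1}\mathbf P
=\lim_{t\to\infty}\Big(\mathbf I+\sum_i(\gamma_i+\gamma_i')\mathbf a_i\mathbf a_i^T+t\mathbf A_U\mathbf A_U^T\Big)^{-1}. \tag{5}
$$

We write $\langle\mathbf z,\mathbf z'\rangle_*=\mathbf z^T\mathbf H\mathbf z'$, with seminorm $\|\cdot\|_*$. For active indices, set

$$
b_i=\|\mathbf a_i\|_*,\qquad c_i=\frac{\langle\mathbf a_i,\mathbf y\rangle_*}{b_i},\qquad\kappa_{il}=\frac{\langle\mathbf a_i,\mathbf a_l\rangle_*}{b_ib_l}.
$$

These quantities always refer to the current state. Three facts follow from (5) and the Sherman–Morrison formula.

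- **(F1)** We have $0\preceq\mathbf H\preceq\mathbf I$, and $\mathbf H$ decreases when a weight increases or $U$ grows.
- **(F2)** Adding an active index $i$ to $U$ decreases $\|\mathbf z\|_*^2$ by $\langle\mathbf a_i,\mathbf z\rangle_*^2/b_i^2$.
- **(F3)** For every $\mathbf z$, $\ \sum_i(\gamma_i+\gamma_i')\langle\mathbf a_i,\mathbf z\rangle_*^2\le\|\mathbf z\|_*^2$.

The parameters are

$$
p=\lceil20\log n\rceil,\qquad\eta=(16p^2)^{-2},\qquad h=\Big\lceil\Big(\frac{\log n}{\log\log n}\Big)^{1/3}\Big\rceil,\qquad L=\frac{2n^{1/h}}{\eta},\qquad J=h(h+2).
$$

The first routine adjusts one of the two weight vectors, denoted $\boldsymbol\beta$, to given masses $q_i\ge1/n$. For a set $F$ of active indices, put $r(F)=\operatorname{rank}(\mathbf A_{U\cup F})-|U|$. All choices in this routine follow a fixed deterministic rule.

> **Algorithm 1: Balance$(\mathbf q,\boldsymbol\beta)$**
>
> 1. Order the active indices by decreasing $\beta_i$. Look for a set $F$, either a single active index or a non-empty initial part of this order, with $\sum_{i\in F}q_i\ge r(F)/2$. If there is one, add to $U$ a subset of $r(F)$ indices of $F$ that makes all of $F$ inactive, and go to 1.
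> 2. If some active $i$ has $\beta_ib_i^2<q_i/2$, set $\beta_i\leftarrow q_i/b_i^2$ and go to 1.
> 3. Return.

The main routine works in *phases*. The masses $\mathbf w$ persist throughout the run, whereas the masses $\mathbf v$ are reset in every phase.

> **Algorithm 2: Reweight and Boost**
>
> Input: $\mathbf A,\mathbf y,\epsilon$. Start with $U=\emptyset$ and $w_i=1/n$ for all $i$. Repeat the phase 1–3.
>
> 1. Set $\boldsymbol\gamma=\boldsymbol\gamma'=0$ and call Balance$(\mathbf w,\boldsymbol\gamma)$. Record $b_i^0=b_i$ and set $v_i=1/n$. Draw an independent integer $k\ge1$ with $\Pr\{k\ge\ell\}=1/\ell$.
> 2. Repeat $k$ times:
>    - (a) Call Balance$(\mathbf v,\boldsymbol\gamma')$. If $\|\mathbf y\|_*\le2\epsilon$, go to 4.
>    - (b) Draw an active index $i$ with probability proportional to $|c_i|^p$.
>    - (c) Set $v_l\leftarrow v_l(1+L\kappa_{il}^2)$ for every active $l$. Then add $i$ to $U$.
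> 3. For every active $l$, put $\Delta_l=1-(b_l/b_l^0)^2$ and set $w_l\leftarrow w_l(1+L\Delta_l)$. Begin the next phase.
> 4. Keep each active $i$ independently with probability $\min\{1,\,40(\gamma_i+\gamma_i')b_i^2\log n\}$. Return a least-squares solution on $U$ and the kept indices. If its residual exceeds $3\epsilon$, return a least-squares solution on all columns instead.

An execution of (b)–(c) is called a *step*, and the index drawn is its *probe*. There are at most $n$ steps, since each enlarges $U$. Inequality (12) below shows that the distribution in (b) is well defined.

One feature is essential for the analysis. The state at every step is determined by $\mathbf A$, the phase lengths and the earlier probes. It has no other dependence on $\mathbf y$.

### C. Deterministic Properties

The next three lemmas hold for every sequence of probes.

**Lemma 1.** *Each call to Balance takes polynomial time. On return, every active index satisfies $q_i<1/2$ and $\beta_ib_i^2\ge q_i/2$. Throughout a phase, active indices satisfy $\gamma_ib_i^2\le w_i$ and $\gamma_i'b_i^2\le v_i$.*

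*Proof.* The upper bounds hold when a weight is zero and just after it is updated. They persist because, within a phase, masses do not decrease and the $b_i$ do not increase. The claims on return are the exit conditions.

It remains to bound the number of updates. We work in the range of $\mathbf P$. Let $M_0\ge1$ bound the norm of the part of the matrix inverted in the first expression of (5) that does not involve $\boldsymbol\beta$. Suppose that line 2 is reached, and list the active weights as $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$, followed by a zero.

Let $F$ consist of the first $\ell$ indices. The matrix $\mathbf M_F=\sum_{i\in F}\beta_i\mathbf P\mathbf a_i\mathbf a_i^T\mathbf P$ has $r(F)$ eigenvalues that are at least $\alpha^2\beta_{(\ell)}$. To see this, extend $U$ by $r(F)$ independent columns of $F$ and use the definition of $\alpha$. The inverted matrix is at most $\mathbf M_F+(M_0+n\beta_{(\ell+1)})\mathbf I$. Since line 1 did not apply,

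$$
\frac{r(F)}2>\sum_{i\in F}q_i\ge\operatorname{tr}(\mathbf M_F\mathbf H)\ge r(F)\,\frac{\alpha^2\beta_{(\ell)}}{\alpha^2\beta_{(\ell)}+M_0+n\beta_{(\ell+1)}} .
$$

Hence $\beta_{(\ell)}<\alpha^{-2}(M_0+n\beta_{(\ell+1)})$ for all $\ell$, which gives $\beta_{(1)}\le M_0(2n/\alpha^2)^n$.

We may take $M_0=1$ when $\boldsymbol\beta=\boldsymbol\gamma$, and consequently $M_0=1+n(2n/\alpha^2)^n$ when $\boldsymbol\beta=\boldsymbol\gamma'$. An update either raises a weight from zero to at least $1/n$, or at least doubles it. A call thus makes $O(n^2\log(2n/\alpha))$ updates, and enlarges $U$ at most $n$ times. ∎

**Lemma 2.** *If line 4 is reached after $N$ steps, then $|U|\le50L^2(N+1)$ and $\sum_i(v_i+w_i)\le25L^2(N+1)$.*

*Proof.* In the mass totals, an inactive index keeps its last value. By Lemma 1 and (F3), we have $\sum_{l\text{ active}}v_l\kappa_{il}^2\le2$ at every step. After $k'$ steps of a phase, $\sum_lv_l$ is therefore at most $1+2Lk'$.

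When Balance enlarges $U$, the number of added indices is at most twice the mass that becomes inactive. So line 2 of Algorithm 2 adds at most $k'+2(1+2Lk')$ indices to $U$. For a completed phase of length $k$, this number is at most $7Lk$, and $\sum_lv_l\le3Lk$.

We next bound the increase of $\mathbf w$. Let $U_0$ and $U_1$ be the values of $U$ after lines 1 and 2 of a completed phase. With the weights and active set at the end of line 2, put

$$
\mathbf M=\mathbf I+\sum_i\gamma_i\mathbf a_i\mathbf a_i^T+t\sum_{i\in U_0}\mathbf a_i\mathbf a_i^T,\qquad
\mathbf M'=\mathbf M+\sum_{i\text{ active}}\gamma_i'\mathbf a_i\mathbf a_i^T+t\sum_{i\in U_1\setminus U_0}\mathbf a_i\mathbf a_i^T .
$$

Since $\mathbf M^{-1}\succeq\mathbf M'^{-1}$,

$$
\sum_i\gamma_i\,\mathbf a_i^T(\mathbf M^{-1}-\mathbf M'^{-1})\mathbf a_i\le\operatorname{tr}\big(\mathbf M(\mathbf M^{-1}-\mathbf M'^{-1})\big)=\operatorname{tr}\big((\mathbf M'-\mathbf M)\mathbf M'^{-1}\big).
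$$

Each $i\in U_1\setminus U_0$ contributes at most one to the last trace. Letting $t\to\infty$ and using Lemma 1 on both sides gives

$$
\sum_{l\text{ active}}w_l\Delta_l\le2\sum_{l\text{ active}}\gamma_l\big((b_l^0)^2-b_l^2\big)\le2\Big(|U_1\setminus U_0|+\sum_lv_l\Big)\le20Lk .
$$

It follows that $\sum_lw_l\le1+20L^2N$ at the end of the run. The calls in line 1 add at most twice this number of indices to $U$. Line 2 adds at most $2+7LN$ indices in total, including the last, unfinished phase. Both claims follow. ∎

Now fix an index $j$ and consider the steps at which it is active. We divide them into consecutive *segments*. A segment is closed by the first step at which the sum of $\kappa_{ij}^2$ over its probes $i$ reaches $\eta$. A segment may extend over several phases.

**Lemma 3.** *For every $j$, there are at most $J$ segments.*

*Proof.* A closed segment contained in one phase multiplies $v_j$ by at least $L\eta\ge n^{1/h}$. After $h$ such segments $v_j\ge1$, and $j$ is inactive at all later steps of that phase. A phase therefore meets at most $h+2$ segments.

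Suppose that there are more than $h(h+2)$ segments. Then the segments numbered $1+a(h+2)$, for $a=0,\dots,h$, meet pairwise disjoint sets of phases. The first $h$ of these sets consist of completed phases in which $j$ remains active.

By (F1) and (F2), such a phase has $\Delta_j\ge1-\exp(-\sum\kappa_{ij}^2)$, with the sum over its steps. The values of $\Delta_j$ in each of the $h$ sets thus add up to at least $1-e^{-\eta}\ge\eta/2$. Each set multiplies $w_j$ by at least $L\eta/2=n^{1/h}$. Hence $w_j\ge1$ before the phase in which segment $1+h(h+2)$ begins. Line 1 then makes $j$ inactive, a contradiction. ∎

## V. Excluding Cancellation

### A. Objective

At a given step, let $\mu=\max_i|c_i|$, and call the probe $i$ *typical* if $|c_i|\ge\mu/2$. Let $\mathcal T$ be the event that all probes are typical. The selection rule gives

$$
\Pr(\mathcal T^c)\le n^22^{-p}. \tag{6}
$$

For $j\in S$, let $R_j$ be the least number $R\ge1$ such that

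$$
s_jb_j\le R\,\mu\quad\text{at every step at which }j\text{ is active}. \tag{7}
$$

Thus $R_j$ measures the worst cancellation that the $j$th term suffers during the run. In a fixed geometry, the probability that (7) fails would be $O(\phi/R)$. Our objective is to show that adaptivity costs only a factor $n^{o(1)}$.

**Proposition 1.** *If $n$ exceeds an absolute constant, then for every $j\in S$ and $1<R\le n$,*

$$
\Pr\big(\mathcal T\cap\{R_j\ge R\}\big)\le\phi\,p^{5J}/R .
$$

### B. Method

We compare the run with a small family of processes that do not depend on $x_j$. The following lemma handles one step of the comparison.

**Lemma 4.** *Let $\mathbf f\ne0$ and $\mathbf f'$ be vectors of the same length, at most $n$, and let $\omega=\|\mathbf f\|_\infty$. Suppose that on an index set $I'$ we have $|f_i-f_i'|\le d_i\omega$, with $0\le d_i\le\sqrt\eta$. Let $\pi(i)$ be proportional to $|f_i|^p$ on all indices, and let $\pi'(i)$ be proportional to $|f'_i|^p$ on $I'$. Then, with $G=\{i\in I':|f_i|\ge\omega/2\}$,*

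$$
\sum_{i\in G}\pi(i)\Big(\frac{\pi(i)}{\pi'(i)}\Big)^pe^{-48p^4d_i^2}\le(1+2n^{-4})^p .
$$

*Proof.* We may assume that $G\neq\emptyset$. For $i\in G$ put $z_i=p\log|f_i/f_i'|$. Then $|z_i|\le4pd_i$, so $|pz_i|\le1/4$. Let $\bar E$ denote expectation under $\pi$ conditioned on $G$.

Indices in $I'\setminus G$ have $|f_i'|\le3\omega/4$. Therefore

$$
\frac{\sum_{i\in I'}|f_i'|^p}{\sum_i|f_i|^p}\le\bar Ee^{-z}+n(3/4)^p\le(1+2n^{-4})\,\bar Ee^{-z}.
$$

The sum in the lemma is consequently at most

$$
(1+2n^{-4})^p\,\big(\bar Ee^{-z}\big)^p\,\bar Ee^{pz-3p^2z^2}.
$$

For $|t|\le1/4$ we have $e^{-t}\le1-t+t^2$ and $e^{t-3t^2}\le1+t-t^2$. The last two factors are thus at most $\exp(-p\bar Ez+p\bar Ez^2)$ and $\exp(p\bar Ez-p^2\bar Ez^2)$, whose product is at most one. ∎

*Proof of Proposition 1.* Condition on all phase lengths and on the entries of $\mathbf x$ other than $x_j$. Put $\xi=x_j/s_j\in[-1,1]$ and $u=1/R\ge2^{-p}$.

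*1) The tree of runs.* Ignore the stopping test. Consider the tree whose nodes are the probe sequences after which $j$ is active at the next step. Neither this tree nor the geometry at a node depends on $\xi$. At a node, write $\kappa_i=\kappa_{ij}$ and

$$
f_i(\xi)=\frac{c_i}{s_jb_j}=f_i(0)+\xi\kappa_i,\qquad|\kappa_i|\le1,\quad\kappa_j=1 .
$$

Let $\zeta$ be the zero of $f_j$, and put $\omega=\|\mathbf f(\xi)\|_\infty$ and $\omega^0=\|\mathbf f(\zeta)\|_\infty$. The numbers $\zeta$ and $\omega^0$ do not depend on $\xi$. We have

$$
|\xi-\zeta|\le\omega,\qquad\omega^0\le2\omega. \tag{8}
$$

If a probe $i$ is typical and does not close its segment, then $|\kappa_i|\le\sqrt\eta$, and hence $|f_i(\zeta)|\ge\omega/4$. At such a node,

$$
|\xi-\zeta|\le\omega\le4\omega^0. \tag{9}
$$

Let $P_\xi$ be the law of the walk that draws probes in proportion to $|f_i(\xi)|^p$. Let $\mathcal B_\xi$ be the set of nodes that are reached through typical probes and at which $\omega\le u$ for the first time. A path visits $\mathcal B_\xi$ at most once. Since $\xi$ has density at most $\phi$, it suffices to prove

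$$
\int_{-1}^1P_\xi(\mathcal B_\xi)\,d\xi\le p^{5J}u, \tag{10}
$$

where the probability of a set of nodes means the probability of visiting it.

*2) Comparison walks.* A *hint* is a pair $(\theta,\ell)$, with $\theta\in\{1,\frac12,\dots,2^{-p}\}\cup\{\infty\}$ and $\ell$ an integer satisfying $|\ell|\le8/\sqrt\eta=128p^2$. For large $n$ there are at most $p^4$ hints. A list of $J$ hints, one for each segment, defines a walk $P'$ as follows.

In a segment with hint $(\theta,\ell)$ and finite $\theta$, the walk *switches* at the first node with $\omega^0\le2\theta$. There it sets $\tilde\xi=\zeta+\ell\theta\sqrt\eta$. If $\theta=\infty$, it switches at the first node of the segment and sets $\tilde\xi=\ell\sqrt\eta$.

- Before the switch, it draws from $I'=\{i:|\kappa_i|\le\sqrt\eta\}$ in proportion to $|f_i(\zeta)|^p$.
- From the switching node to the end of the segment, it draws from all active indices in proportion to $|f_i(\tilde\xi)|^p$.

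If a distribution is undefined, the walk stops. Note that $P'$ does not depend on $\xi$.

Call a step *admissible* for $\xi$ and a given list if its probe is typical and the following holds. Before the switch, the probe lies in $I'$. From the switch on, $|\xi-\tilde\xi|\le\sqrt\eta\,\omega$.

*3) Every path to $\mathcal B_\xi$ is admissible for some list.* Consider the steps that such a path takes within one segment. Let $\omega_*>u$ be the least value of $\omega$ at these steps. If $\omega_*>1$, take $\theta=\infty$ and round $\xi$ to a multiple of $\sqrt\eta$.

Otherwise choose $\theta$ with $\theta/2<\omega_*\le\theta$. By (8), the switch occurs no later than a step attaining $\omega_*$. If it occurs before the last of the steps considered, then (9) gives $|\xi-\zeta|\le8\theta$ at the switching node. If it occurs at the last step, then that step attains $\omega_*$, and (8) gives $|\xi-\zeta|\le\theta$.

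In both cases some permitted $\ell$ yields

$$
|\xi-\tilde\xi|\le\theta\sqrt\eta/2\le\sqrt\eta\,\omega_* .
$$

The probes before the switch do not close the segment, so they lie in $I'$. By Lemma 3, $J$ hints suffice.

*4) The likelihood ratio.* Fix a list, and let $\mathcal E_\xi\subseteq\mathcal B_\xi$ consist of the nodes whose paths are admissible for it. Lemma 4 applies to the admissible steps out of any node. Before the switch we take $d_i=|\kappa_i|$, using (8). From the switch on, we take $d_i=\sqrt\eta\,|\kappa_i|$ on all active indices.

Thus the product, along the path, of the factors

$$
\Big(\frac{\pi(i)}{\pi'(i)}\Big)^pe^{-48p^4d_i^2}(1+2n^{-4})^{-p},
$$

set to zero after an inadmissible step, is a non-negative supermartingale under $P_\xi$.

On an admissible path, each segment contributes at most $2\eta$ to $\sum d_i^2$. Its closing step contributes at most $\eta$, and so do all its other steps together. Hence $48p^4\sum d_i^2\le J$. Also $(1+2n^{-4})^{pn}\le2$ for large $n$. By the maximal inequality, the nodes of $\mathcal E_\xi$ whose likelihood ratio $P_\xi/P'$ exceeds $2$ have total $P_\xi$-probability at most $2e^J2^{-p}$. We conclude that

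$$
P_\xi(\mathcal E_\xi)\le2P'(\mathcal E_\xi)+2e^Ju. \tag{11}
$$

*5) Integration over $\xi$.* Given a path of $P'$, mark in each segment the first node with $\omega^0\le2u$, if there is one. Let $D$ be the union of the intervals $[\zeta-8u,\zeta+8u]$ over the marked nodes. This set does not depend on $\xi$ and has length at most $16Ju$.

Suppose that the path visits a node of $\mathcal E_\xi$. By (8), that node has $\omega^0\le2u$. If it is marked, then $\xi\in D$ by (8). Otherwise an earlier node of the same segment is marked, and $\xi\in D$ by (9). Fubini's theorem now gives $\int P'(\mathcal E_\xi)\,d\xi\le16Ju$.

Integrating (11) and summing over the lists, we bound the left side of (10) by

$$
p^{4J}(32J+4e^J)u\le p^{5J}u .\qquad∎
$$

## VI. The Recovery Guarantee

*Proof of Theorem 2.* At any step we have $\|\mathbf y\|_*>2\epsilon\ge2\|\mathbf e\|_*$. Expanding $\langle\mathbf A\mathbf x+\mathbf e,\mathbf y\rangle_*$ therefore gives

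$$
0<\|\mathbf y\|_*^2\le2\mu\sum_{j\in S\text{ active}}s_jb_j. \tag{12}
$$

In particular, some index of $S$ is active and $\mu>0$. The run time follows from Lemma 1, and the residual bound is enforced by line 4.

It remains to prove (4). We may assume that its right side is less than $n$. By the choice of $C$, $n$ then exceeds any required absolute constant, and $\delta>n^{-1/2}$.

*1) Total cancellation.* By Proposition 1,

$$
E\big[\mathbf 1_{\mathcal T}\min(R_j,n)\big]\le1+\phi p^{5J}\log n\le2\phi p^{5J}\log n .
$$

Put $R_*=8K\phi p^{5J}\delta^{-1}\log n$. For large $C$ this is at most the right side of (4), so $R_*<n$. By Markov's inequality, outside an event of probability $\delta/4$, the event $\mathcal T$ implies

$$
\sum_{j\in S}R_j\le R_*. \tag{13}
$$

*2) Progress in a long phase.* Consider a phase in which some indices of $S$ are active after line 1. With $j$ ranging over these indices, define

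$$
\nu=\sum_js_jb_j^0,\qquad\chi_j=s_jb_j^0/\nu .
$$

The shares $\chi_j$ sum to one, and are determined before the length $k$ is drawn.

Assume $\mathcal T$. Let $Y_t$ and $\mu_t$ be the values of $\|\mathbf y\|_*^2$ and $\mu$ at the $t$th step of the phase. By (F1), (F2) and (12),

$$
Y_{t+1}\le Y_t-\frac{\mu_t^2}4\le Y_t-\frac{Y_t^2}{16\nu^2}.
$$

This is the classical recursion for greedy approximation [25]. It implies $1/Y_{t+1}\ge1/Y_t+1/(16\nu^2)$, and hence $Y_{\ell+1}\le16\nu^2/\ell$. If the phase has at least $2\ell$ steps, then $\sum_{t=\ell+1}^{2\ell}\mu_t^2/4\le Y_{\ell+1}$. Some step therefore satisfies

$$
\mu_t\le8\nu/\ell. \tag{14}
$$

For $R\ge1$, call the phase *$(j,R)$-long* if $j$ is active after line 1 and $k\ge34R/\chi_j$. Suppose that $R\ge R_j$ and that such a phase is completed. Apply (14) with $\ell=\lceil16R/\chi_j\rceil$. If $j$ is still active at the end of the phase, then (7) and (F1) give $b_j\le b_j^0/2$. Thus $\Delta_j\ge3/4$, and $w_j$ is multiplied by at least $n^{1/h}$.

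After $h$ such phases, $j$ becomes inactive. On $\mathcal T$, the number $X_{j,R}$ of $(j,R)$-long phases therefore satisfies

$$
X_{j,R}\le h\qquad\text{whenever }R\ge R_j. \tag{15}
$$

*3) The number of phases.* Let $\Theta_j$ be the sum of the shares $\chi_j$ over all phases. Fix $j$ and $R$. Given $\mathbf x$ and the past, a phase in which $j$ is active after line 1 is $(j,R)$-long with probability at least $\chi_j/(35R)$. An indicator $B$ of mean $q$ satisfies $Ee^{-B}\le e^{-q/2}$. Iterating over the phases gives

$$
E\exp\Big(\frac{\Theta_j}{70R}-X_{j,R}\Big)\le1 .
$$

Hence $\Theta_j\le70R(X_{j,R}+4\log n)$, except with probability $n^{-4}$.

Take a union bound over $j\in S$ and all powers of two $1\le R\le2n$. For each $j$, use the power with $R_j\le R<2R_j$. By (15) and $h\le\log n$, we get $\Theta_j\le700R_j\log n$.

Every phase that contains a step contributes one to $\sum_j\Theta_j$. By (13), there are at most $P_*=700R_*\log n$ such phases.

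*4) The number of steps.* The phase lengths are independent, with $E\min(k,n)\le1+\log n$. Apply Markov's inequality to the first $\lfloor P_*\rfloor$ of them. Outside a further event of probability $\delta/4$, the total number of steps satisfies

$$
N\le4P_*(1+\log n)/\delta=O\big(K\phi\,\delta^{-2}p^{5J}\log^3n\big). \tag{16}
$$

*5) The output.* Line 4 is leverage-score sampling, as in [26]. We use the matrix Chernoff bound [27] in the following form. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $t$ and expectations that sum to $\mathbf I$. Then their sum dominates $\mathbf I/2$, except with probability $de^{-1/(8t)}$.

Let $\mathbf M$ be the matrix inverted in the first expression of (5). Form $\tilde{\mathbf M}$ by retaining the identity and the kept terms, each divided by its sampling probability. Apply the bound to $\mathbf M^{-1/2}\tilde{\mathbf M}\mathbf M^{-1/2}$ on the span of the vectors $\mathbf P\mathbf a_i$. Here $d\le n$ and $t=1/(40\log n)$, after the deterministic terms are split into small pieces. On the orthogonal complement the two matrices agree.

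Thus $\tilde{\mathbf M}\succeq\mathbf M/2$, except with probability $n^{-4}$. The squared least-squares residual is then at most

$$
(\mathbf{Py})^T\tilde{\mathbf M}^{-1}\mathbf{Py}\le2\|\mathbf y\|_*^2\le8\epsilon^2,
$$

so the solution on all columns is not used.

By Lemmas 1 and 2, the expected number of kept indices is at most $1000L^2(N+1)\log n$. By the scalar Chernoff bound, their number is at most twice this, except with probability $n^{-4}$. Together with Lemma 2 and (16), this gives

$$
|I(\hat{\mathbf x})|=O\big(K\phi\,\delta^{-2}L^2p^{5J}\log^4n\big).
$$

By the choice of $h$,

$$
\log\big(L^2p^{5J}\log^4n\big)=O\Big(\frac{\log n}h+h^2\log\log n\Big)=O\big((\log n)^{2/3}(\log\log n)^{1/3}\big),
$$

which is (4).

Two of the excluded events have probability at most $\delta/4$ each. The others, including that in (6), have total probability at most $1/n\le\delta/2$. ∎

## VII. Conclusions

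The reduction of Mishali and Eldar shows that one merged vector determines the support of an arbitrary jointly sparse set. We proved that, once the rows carry slightly random gains, this vector also determines the support in polynomial time. The only requirement on the matrix is a Kruskal-rank that exceeds the sparsity by a factor $n^{o(1)}$. Without any requirement on the matrix, the same algorithm finds a representation with $Kn^{o(1)}$ columns.

The result is asymptotic, and the constants in the proof are large. It does not reach the uniqueness threshold $\sigma(\mathbf A)\ge2K$, and we do not know whether $\Gamma(n)$ can be replaced by a power of $\log n$. The analysis assumes real data and exact arithmetic, and no claim is made about numerical performance.
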